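\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tail}{\operatorname{tail}}

\begin{document}
\title{Queue size and delay $O(1/(1-\rho))$ for coded multicast over multi-hop erasure networks with link-level feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sundararajan, Shah and M\'edard showed that on a single-hop broadcast erasure channel with feedback, online network coding keeps the sender's expected queue size at $O(1/(1-\rho))$, where $\rho$ is the load factor. We extend this bound to single-source multicast over every fixed finite network of broadcast erasure links, with or without cycles. The same scheme has in-order delivery delay $O(1/(1-\rho))$ at every receiver, and both quantities have exponential tails. We assume bounded i.i.d.\ arrivals, erasures that are i.i.d.\ over time with a known distribution, and perfect link-level feedback: each transmitter learns which nodes heard its own packet. No end-to-end feedback is used. The code is linear over any field of size at least $n(n+1)/2$, where $n$ is the number of receivers. The implied constants depend on the network and on the bound on arrivals. The order is optimal among linear schemes whenever the number of packets that can cross some minimum cut in a slot is not deterministic.
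\end{abstract}

\section{Introduction}\label{intro}
This paper asks how much storage and delay are needed to multicast a stream over several lossy hops, when the arrival rate is a fraction $\rho$ of capacity and $\rho$ is close to 1.

\subsection{Background}
Three lines of work bear on this question.

{\bf 1. Random linear network coding:}
The multicast capacity of an erasure network with broadcast links is given by a minimum cut \cite{dana,lun}, and random linear coding attains it \cite{lun}. For a finite set of messages, random coding finishes at the earliest possible time with high probability, even with limited buffers \cite{hkm}. The expected completion time of a unicast block is studied in \cite{dikaliotis}. These results describe the time to decode a whole block. They do not give a delay of order $1/(1-\rho)$ for the packets of a stream.

{\bf 2. Retransmission and back-pressure:}
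With one receiver and feedback, capacity can be reached without coding \cite{neely,smith}. For multicast, Ho and Viswanathan \cite{ho} combine random coding with back-pressure on virtual queues, and obtain stability throughout the capacity region. A virtual queue counts the equations that a receiver lacks. A receiver may lack only a few equations and still be unable to decode for a long time.

{\bf 3. Online coding with feedback:}
Sundararajan, Shah and M\'edard \cite{ssm} consider one sender and one broadcast link. Their main theorem bounds the physical queue of the drop-when-seen algorithm by the sum of the virtual queues, so that its mean is $O(1/(1-\rho))$. For delay they prove an upper bound of order $1/(1-\rho)^2$ and a lower bound of order $1/(1-\rho)$. Particular coding modules are conjectured to meet the lower bound, for three receivers in \cite{ssm} and for any number in \cite{sadeghi}; see also \cite{fu}. Adaptive coding for a connection over multiple paths and hops is developed in \cite{cohen}.

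\subsection{Motivation}
The authors of \cite{ssm} note that their scheme extends to broadcast links in tandem without mergers, and leave other topologies open. Those are the networks in which relays may have to code without being able to decode.

{\bf Example:}
A source broadcasts to three relays, which hear it independently with probability $1/2$. There is one receiver for each pair of relays. The broadcast of a relay reaches each of its two receivers with probability $3/8$. The multicast capacity is $3/4$, so for $\rho>2/3$ no relay can decode the stream.

If all links were point-to-point, one could repair erasures by retransmission and run a fixed network code on top. With broadcast links, a transmitter must choose its packet before it knows who will get it, and to reach capacity the packet may have to be useful in every case. It therefore mixes the old data needed on one route with the newer data needed on another. A receiver then finds that an old packet depends on a newer one, which depends on a still newer one. Low delay requires that such chains be cut for all receivers, at a cost in rate of only $O(1-\rho)$.

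\section{Our contribution}
We give a scheme, the \emph{offset algorithm}, that does this on every topology. It assumes one source, bounded i.i.d.\ arrivals, erasures that are i.i.d.\ over time with a known distribution, perfect link-level feedback, and a field of size at least $n(n+1)/2$ for $n$ receivers. The network is fixed as $\rho\to1$.

\subsection{Queue management}
Under the offset algorithm, the transmit queues of all nodes together have expected size $O(1/(1-\rho))$ (Theorem~\ref{main}(a)). This extends the expected queue bound of \cite{ssm} from one link to every network. A relay drops packets on the basis of its neighbors' acknowledgments alone.

The theorem of \cite{ssm} also has a sample-path part. With network-wide feedback and a larger field, a second and simpler scheme extends this part to every network: each node stores no more than the \emph{largest} virtual queue (Theorem~\ref{pathwise}). We prove no delay bound for the second scheme.

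\subsection{Decoding delay}
Our main contribution is that the offset algorithm also delivers packets in order with expected delay $O(1/(1-\rho))$ (Theorem~\ref{main}(b)). Theorem~\ref{lower} gives matching lower bounds on queue size and delay for linear schemes, when some minimum cut is random. We know of no earlier delay bound of this order for coded multicast on general networks with broadcast links. For a single link it is the order conjectured in \cite{ssm,sadeghi}, although we do not analyze the modules to which those conjectures refer.

\subsubsection*{Related earlier work}
The queuing model and the notions of delay come from \cite{ssm}, and the description of a broadcast link by its reception sets from \cite{lun}. Unequal time shifts are used to permit successive decoding in ZigZag decoding \cite{zigzag}, ZigZag-decodable codes \cite{sung} and offset encoding for relay channels \cite{sankar}. We find our shifts by the convex minimization that is used to construct power diagrams with prescribed cell masses \cite{aha}. Combining a wanted packet with information that its receiver has overheard is standard in broadcasting with feedback \cite{durvy,wang,sadeghi}. The drift analysis uses a smoothed maximum \cite{nesterov} and an exponential moment argument in the manner of \cite{hajek}. The steps specific to this paper are Lemma~\ref{offsets}, which finds one set of shifts for all receivers with no loss of rate, and Lemma~\ref{local}, which gives each link a code with bounded look-ahead for every erasure sequence.

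\subsection{Organization}
Section~\ref{setup} gives the model. Section~\ref{algorithm} states the main theorem and constructs the algorithm. Sections~\ref{queue} and \ref{delay} analyze queue size and delay. Section~\ref{overhead} shows that headers of constant length suffice. Sections~\ref{extensions} and \ref{conclusions} discuss extensions and conclude.

\section{The setup}\label{setup}
The network has a finite node set $\mathcal N$, containing a source $s$ and receivers $d_1,\ldots,d_n\ne s$, and a set $\mathcal H$ of $m$ broadcast links. Link $h$ is operated by the node $\tail(h)$. A node may operate several links, and receivers may act as relays. Time is slotted, and the network starts empty.

\subsection*{The queuing model}
Packets are vectors over $\mathbb F_q$. The \emph{physical queue} of a node holds the packets that it keeps for use in later transmissions. Each transmission is a linear combination of the queue's contents. As in \cite{ssm}, a receiver's decoding buffer is not counted as a queue, and headers are not charged against capacity. A header carries the packet's coefficient vector with respect to the message packets, and other control information that does not depend on their contents.

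Let $Q(t)$ be the total size of all physical queues at the end of slot $t$. The \emph{virtual queue} $Q_j(t)$ is the number of arrivals so far, minus the dimension of the span of the coefficient vectors received by $d_j$.

\subsection*{Arrivals}
In slot $t$, $a(t)$ message packets arrive at $s$. The $a(t)$ are i.i.d., take values in $\{0,\ldots,\bar a\}$, and have mean $\lambda>0$.

\subsection*{Service}
Each link accepts one packet per slot. The packet sent on $h$ in slot $t$ is received by a random set $Z_h(t)\subseteq\mathcal N\setminus\{\tail(h)\}$. The families $(Z_h(t))_{h\in\mathcal H}$ are i.i.d.\ over $t$ and independent of the arrivals. Within a slot their joint distribution is arbitrary. The probabilities $z_{hJ}=\Prob[Z_h(t)=J]$ are known when the scheme is designed.

A \emph{cut} is a set $S\subseteq\mathcal N$ that contains $s$ and omits some receiver. Let $N_S(t)$ be the number of links $h$ with $\tail(h)\in S$ and $Z_h(t)\not\subseteq S$. The capacity is
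\[
C=\min_S \E[N_S(t)].
\]
We assume $C>0$, and put $\rho=\lambda/C$ and $\epsilon=1-\rho$.

\subsection*{Feedback}
At the end of slot $t$, the tail of $h$ learns $Z_h(t)$. We call this \emph{link-level feedback}.

\subsection*{Timing}
A slot consists of arrivals, transmissions, feedback and queue updates, in that order.

\begin{definition}[Delivery time]
$D_j(t)$ is the least $\ell\ge0$ such that, by the end of slot $t+\ell$, receiver $d_j$ can decode every packet that arrived in slots $1,\ldots,t$.
\end{definition}

Thus $D_j(t)$ bounds both the decoding delay and the in-order delivery delay of any packet that arrives in slot $t$.

\section{The offset algorithm}\label{algorithm}
Our main result is the following.

\begin{theorem}\label{main}
\it Fix a network as in Section~\ref{setup}, including its erasure distribution, and fix $\bar a$. There is a constant $K$ with the following property. For every arrival distribution with $\rho<1$ and every field size $q\ge n(n+1)/2$, the offset algorithm uses only link-level feedback and satisfies, for all $t\ge1$, all $j$ and all $u\ge0$,
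\[
\text{(a)}\ \ \Prob\left[Q(t)>\frac{K(1+u)}{1-\rho}\right]\le e^{-u},
\qquad
\text{(b)}\ \ \Prob\left[D_j(t)>\frac{K(1+u)}{1-\rho}\,\Big|\,a(t)\right]\le e^{-u}.
\]
Hence the expected total queue size, and the expected delivery delay of a packet arriving in any given slot, are at most $2K/(1-\rho)$.
\end{theorem}

We describe the algorithm in this section, and prove the two parts in the next two sections.

\subsection{An intuitive description}
The packets sent on a link are sorted into streams, according to who received them. Each link encodes the streams heard at its tail, and so supplies one linear equation per packet sent.

For each receiver, we assign every stream that it does not hear to a link whose equations will be solved for that stream. No link is assigned a total rate above 1. The code on a link can then be solved for the assigned streams, provided that the other streams at the link are known a distance $O(1/\epsilon)$ further ahead.

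These requirements could be circular. To prevent this, each stream is delayed by a multiple of $1/\epsilon$ before it enters an encoder. The multiples are chosen so that each receiver has a schedule in which every stream is found before it is needed elsewhere.

\subsection{Streams and offsets}
We first group packets into \emph{types}. The source type has rate $C$ and head set $\{s\}$. For every pair $(h,J)$ with $z_{hJ}>0$, including $J=\emptyset$, there is a type with rate $z_{hJ}$ and head set $J$, which is an \emph{output} of $h$. The outputs of each link thus have total rate 1. A type is an \emph{input} of every link whose tail lies in its head set.

The \emph{ends} of a type are the links of which it is an input or an output. Every type has an end, since $C>0$, and no type is both an input and an output of the same link. A type is \emph{hidden from $j$} if its head set omits $d_j$.

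We split each type into \emph{streams}, whose positive rates $\theta_e$ add up to the rate of the type. Streams inherit the terms just defined. A stream $e$ has an \emph{offset} $w_e(h)$ at each of its ends $h$. The offset is $0$ if $e$ is an output of $h$, and lies in $[1,2]$ if $e$ is an input of $h$.

\begin{lemma}\label{offsets}
\it There are a splitting into finitely many streams, offsets for these streams, a number $\gamma\in(0,1]$, and functions $\pi_1,\ldots,\pi_n:\mathcal H\to[0,3m]$ with the following property. For each $j$, every stream hidden from $j$ can be assigned to one of its ends so that:
\begin{enumerate}
\item[(a)] If $e$ is assigned to $g$, and $h$ is another end of $e$, then $\pi_j(h)+w_e(h)\ge\pi_j(g)+w_e(g)+\gamma$.
\item[(b)] The streams assigned to any one link have total rate at most 1.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Fix $j$. Let $b$ range over the types hidden from $j$, and write $z_b$ for the rate of $b$. We first show that for every $\mathcal T\subseteq\mathcal H$,
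\begin{equation}\label{hall}
\sum_{b:\ \mathrm{ends}(b)\subseteq\mathcal T}z_b\le|\mathcal T|.
\end{equation}
If the sum omits the source type, it contains only outputs of links in $\mathcal T$, and (\ref{hall}) holds. Otherwise, let $S$ consist of the nodes other than $d_j$ that operate no link outside $\mathcal T$. Then $s\in S$, so $S$ is a cut. Every type $(h,J)$ in the sum has $h\in\mathcal T$ and $J\subseteq S$. Since $\mathcal T$ contains all links with tail in $S$, the sum is at most
\[
C+\sum_{h\in\mathcal T}\Prob[Z_h(t)\subseteq S]\le C+|\mathcal T|-\E[N_S(t)]\le|\mathcal T|.
\]

Now give each type a random offset vector $\omega_b$. It is $0$ at the link that outputs the type, if there is one, and its other entries are independent and uniform on $[1,2]$. This distribution does not depend on $j$. Define the continuous function
\[
\Psi_j(\pi)=\sum_{h\in\mathcal H}\pi(h)-\sum_b z_b\,\E\Big[\min_{g\in\mathrm{ends}(b)}\big(\pi(g)+\omega_b(g)\big)\Big].
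\]
Among its minimizers on $[0,3m]^{\mathcal H}$, let $\pi_j$ have the least sum of entries.

We claim that every entry of $\pi_j$ is less than $3m$. If not, sort the $m+1$ numbers consisting of $0$ and these entries. Two consecutive numbers differ by at least 3. Let $\mathcal T$ be the set of links above this gap, and lower their entries by 1. The new vector is still in the box. Offsets lie in $[0,2]$, so the minimum is unchanged for a type with an end outside $\mathcal T$. For any other type it falls by 1. By (\ref{hall}), $\Psi_j$ does not increase. This contradicts the choice of $\pi_j$.

Hence the right derivative of $\Psi_j$ at $\pi_j$ is nonnegative in each coordinate. Each minimum is almost surely attained at a unique end, so bounded convergence gives
\begin{equation}\label{load}
1-\sum_b z_b\,\Prob\big[h\text{ is the end of $b$ that minimizes }\pi_j+\omega_b\big]\ge0\qquad\text{for all }h.
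\end{equation}

Do this for every $j$. For each type $b$, discard the null set of offset vectors for which a tie occurs. Classify the remaining vectors by their list of minimizing ends, with one entry for each $j$ from which $b$ is hidden. For each class of probability $p>0$, create a stream of rate $pz_b$, and give it any offset vector from the class. For receiver $j$, assign each hidden stream to its minimizing end. Then (b) is (\ref{load}). There are finitely many streams and no ties, so (a) holds for some $\gamma\in(0,1]$.
\end{IEEEproof}

Let $r_h$ be the total rate of the inputs of $h$. Let $I_j(h)$ consist of all input and output streams of $h$, except those assigned to $h$ for receiver $j$. Writing $\theta(I)=\sum_{e\in I}\theta_e$, part (b) gives
\[
\theta(I_j(h))\ge(r_h+1)-1=r_h .
\]
Let $\mathcal F_h=\{I_i(h)\cup I_j(h):1\le i\le j\le n\}$. Call $I\in\mathcal F_h$ \emph{tight} if $\theta(I)=r_h$, and \emph{ample} otherwise. Since rates are positive, each tight set equals some $I_j(h)$. It follows that the union of two distinct tight sets is an ample member of $\mathcal F_h$. Choose $\eta\in(0,1]$ such that $\theta(I)\ge r_h+\eta$ for all ample sets at all links.

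Let $M$ be the number of streams, and let $B=(\sum_e\theta_e^{-2})^{1/2}\ge1$. Nothing defined so far depends on $\rho$. The parameters that do are
\begin{equation}\label{params}
\beta=1-\frac\epsilon2,\qquad W=\frac{2B^2}{\epsilon},\qquad F=\frac{(10n+8)W}{\eta},\qquad \Lambda=3F,\qquad L=\frac{2\Lambda}{\gamma}.
\end{equation}
The last four are constant multiples of $1/\epsilon$. They satisfy $W\ge1/\theta_e$ for all $e$, $L\ge\Lambda+3W$, and $\gamma L\ge\Lambda+1$.

\begin{definition}[Stamps]
Stream $e$ consists of packets $e[i]$, $i\in\mathbb Z$. Those with $i\le0$ are zero and are known to all nodes. The algorithm \emph{fills} the others in order. The \emph{stamp} of $e[i]$ is $i/\theta_e$. Its \emph{local stamp} at an end $h$ is $i/\theta_e+Lw_e(h)$.
\end{definition}

\subsection{The coding module}\label{coding}
Fix a link $h$. Its coding module works with the packets whose local stamp at $h$ is positive. It treats the input packets as independent unknowns. Any linear identity obtained in this way remains true for their actual values.

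For an output stream $e$, let $x_e$ be the stamp of its first unfilled packet. The \emph{position} of the link is $x_h=\min_e x_e$, taken over its outputs. Output $e$ is \emph{open} if $x_e\le x_h+W$. In one \emph{step}, the module proposes a combination of input packets, and this becomes the next packet of some open output. The module can neither choose nor predict which one.

The position starts in $(0,W]$ and rises by at most $W$ in a step. At all times $x_h\le x_e\le x_h+2W$. So while the position moves from $x$ to $x'$, output $e$ gains at least
\begin{equation}\label{gain}
\theta_e(x'-x-2W)
\end{equation}
packets.

\emph{Frame} $k\ge1$ consists of the steps taken from positions in $((k-1)F,kF]$. At its start, all input packets with local stamp at most $kF+3W$ become \emph{active}. Let $U_k$ be their span, and put $U_k=\{\mathbf 0\}$ for $k\le0$. For $I\in\mathcal F_h$, let $V_I$ be the span of the active input packets and the filled output packets in the streams of $I$. During frame $k$, call $I$ \emph{full} if $V_I=U_k$. In each step of frame $k$, the module does the following.

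\begin{enumerate}
\item {\it Select a target:} If all ample sets are full and some tight set $I$ has $U_{k-1}\not\subseteq V_I$, the first such set in a fixed order is the \emph{target}. Otherwise there is no target.
\item {\it Select a combination:} Choose $\mathbf g\in U_k$ outside $V_{I'}$ for every $I'\in\mathcal F_h$ that is not full. If there is a target $I$, require also that $\mathbf g\in V_I+U_{k-1}$.
\item {\it Remove old packets:} Delete from $\mathbf g$ the terms belonging to input packets in $U_{k-2}$, and propose the result.
\end{enumerate}

We use the following standard fact (see \cite{jaggi,ssm} for its use in network coding).

\begin{lemma}\label{avoid}
\it A finite-dimensional space over $\mathbb F_q$ is not the union of $q$ or fewer proper subspaces.
\end{lemma}
\begin{IEEEproof}
In dimension $k\ge1$, such a union has at most $1+q(q^{k-1}-1)<q^k$ elements.
\end{IEEEproof}

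\begin{lemma}\label{local}
\it Let $q\ge n(n+1)/2$. The module is well defined. In every infinite sequence of steps, whichever open outputs are filled:
\begin{enumerate}
\item[(a)] A combination proposed at position $x$ involves only inputs with local stamps in $(x-\Lambda,x+\Lambda]$.
\item[(b)] For each $j$ and $\tau>0$, every input or output packet with local stamp in $(0,\tau]$ is a linear combination of the packets in the streams of $I_j(h)$ with local stamps at most $\tau+\Lambda$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
We have $|\mathcal F_h|\le q$. If there is no target, $\mathbf g$ exists by Lemma~\ref{avoid}. Suppose that $I$ is the target. Then $V_I+U_{k-1}\not\subseteq V_I$. Any other set $I'$ that is not full is tight, so $I\cup I'$ is ample and therefore full. This means that $V_I+V_{I'}=U_k\ne V_{I'}$, and so $V_I\not\subseteq V_{I'}$. Lemma~\ref{avoid}, applied within $V_I+U_{k-1}$, now provides $\mathbf g$.

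We prove by induction on $k$ that
\begin{equation}\label{cleared}
U_{k-1}\subseteq V_I\ \text{ for all }I\in\mathcal F_h\text{ at the end of frame }k.
\end{equation}
Assume this for the earlier frames. Then, in frames up to $k$, the terms deleted in item 3 lie in every $V_I$. The proposed combination therefore retains the properties in item 2.

{\it The deficit of a set.}
Let $\delta_I$ be the codimension of $V_I$ in the span of the active packets. Let $o_I$ be the total rate of the outputs in $I$, and $\nu_I$ the total rate of the inputs not in $I$. Then $o_I-\nu_I=\theta(I)-r_h\ge0$ and $o_I\le1$. The deficit $\delta_I$ rises only at the start of a frame, by the number of newly active packets in streams outside $I$. When positive, it falls by 1 each time an output in $I$ is filled.

Suppose that $\delta_I>0$ at position $x$, during frame $k$ or just after its last step. Let $k'\le k$ be the last frame just before whose start $\delta_I$ was zero. Such a frame exists, because nothing is active initially. The deficit has been positive ever since the start of frame $k'$. The packets activated in frames $k',\ldots,k$ have local stamps in an interval of length at most $(k-k'+1)F+3W$. As $\theta_eW\ge1$, they add at most $\nu_I((k-k'+1)F+4W)$ to the deficit. Frame $k'$ started at a position at most $(k'-1)F+W$. By (\ref{gain}),
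\begin{align}
\delta_I&\le\nu_I\big((k-k'+1)F+4W\big)-o_I\big(x-(k'-1)F-3W\big)\nonumber\\
&\le o_I(kF-x+7W)-(o_I-\nu_I)F.\label{deficit}
\end{align}
The same argument applies to each earlier frame.

{\it Ample sets.}
If $I$ is ample and $x\ge kF-(10n+1)W$, the right side of (\ref{deficit}) is at most $(10n+8)W-\eta F=0$. Thus all ample sets are full from the first such position until the frame ends. This first position lies in frame $k$ and is less than $kF-10nW$.

{\it Tight sets.}
If $I$ is tight, (\ref{deficit}) at the end of frame $k-1$ shows that, throughout frame $k$,
\[
\dim(V_I+U_{k-1})-\dim V_I\le7o_IW .
\]
(For $k=1$ the left side is zero.) The left side does not increase during the frame. While $I$ is the target, it falls by 1 each time an output in $I$ is filled. In particular, a target has $o_I>0$.

Once all ample sets are full, the tight sets that still violate (\ref{cleared}) become the target one after another. If $I$ is the target at position $x$ and is still the target at position $x'$, then (\ref{gain}) gives $o_I(x'-x-2W)<7o_IW$, so $x'<x+9W$. Hence $I$ is finished at a position below $x+10W$. There are at most $n$ tight sets, so all are finished before the position reaches $kF$. This proves (\ref{cleared}).

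In frame $k$ the module uses inputs with local stamps in $((k-2)F,kF+3W]$, which gives (a). For (b), let $k=\lceil\tau/F\rceil$. An input with local stamp in $(0,\tau]$ lies in $U_k$. So does such an output, since it was filled from a position at most $\tau$. By (\ref{cleared}), the packet lies in $V_{I_j(h)}$ at the end of frame $k+1$. That space is then spanned by packets of $I_j(h)$ with local stamps at most $(k+1)F+3W\le\tau+\Lambda$.
\end{IEEEproof}

\subsection{The queuing module}
In slot $t$, the nodes act as follows.

\begin{enumerate}
\item {\it Admit packets:} New arrivals join a first-in-first-out \emph{entry queue} at $s$. The packets of the source streams with stamps in $(\beta(t-1),\beta t]$ are filled from this queue in order of stamp, with a fixed rule for ties. If the queue is empty, zero packets are used as padding.
\item {\it Transmit:} Link $h$ is \emph{ready} if $x_h\le\beta t$ and its tail has obtained and identified all input packets with local stamp at most $x_h+\Lambda$. A ready link sends the combination proposed by its coding module. Other links stay silent.
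\item {\it Use the feedback:} If $h$ transmitted and $Z_h(t)=J$, its tail draws a stream $e$ of type $(h,J)$ with probability $\theta_e/z_{hJ}$, using a private coin. If $e$ is open, the packet becomes the next packet of $e$, and the module has taken a step. Otherwise the packet is \emph{void}, and the state of the module is unchanged.
\item {\it Drop packets:} Link $h$ drops the inputs with local stamp at most $x_h-\Lambda$. By Lemma~\ref{local}(a), it will not use them again.
\end{enumerate}

A node identifies the packets it hears as follows. Each header sent on $h$ states, for every node, the stream of the previous packet that the node heard on $h$, or that this packet was void. Void packets are then discarded, and indices within a stream are found by counting. A node therefore holds at most one unidentified packet per link. Moreover, all nodes in the head set of an output stream $e$ have identified $e[i]$ once $e[i+1]$ is filled. So they have identified every packet of $e$ with stamp at most $x_e-2W$.

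\section{Queue size}\label{queue}
\subsection{The lag of the network}
Let $x_*(t)$ be the smallest position of any link at the end of slot $t$, and call $Y(t)=\beta t-x_*(t)$ the \emph{lag}. Because of the padding, the lag process depends only on the erasures and the private coins. It is independent of the arrivals.

\begin{lemma}\label{progress}
\it Suppose that $Y(t)\ge W$, and that an output stream $e$ has $x_e\le x_*(t)+W$ at the end of slot $t$. Then, given the past, a packet of $e$ is filled in slot $t+1$ with probability $\theta_e$.
\end{lemma}

\begin{IEEEproof}
Let $e$ be an output of $h$, and write $x_*=x_*(t)$. We have $x_*\le x_h\le x_e\le x_*+W\le\beta t$. So $e$ is open, and the first condition for readiness holds. An input with local stamp at most $x_h+\Lambda$ has stamp at most $x_*+W+\Lambda-L\le x_*-2W$. It has therefore been filled and identified, whether it comes from the source or from a link. Thus $h$ is ready, and it draws $e$ with probability $\theta_e$.
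\end{IEEEproof}

When the lag is large, the streams furthest behind thus advance at mean speed 1, while the clock $\beta t$ advances at speed $1-\epsilon/2$. This leads to the following bound, which is proved in Appendix~\ref{driftproof}.

\begin{lemma}\label{lag}
\it For all $t\ge0$, $\E[\exp(Y(t)/(4W))]\le6$.
\end{lemma}

In particular, the nondecreasing sequence $x_*(t)$ tends to infinity almost surely, so Lemma~\ref{local} applies at every link.

\subsection{The physical queue size}
Let $R(t)$ be the size of the entry queue at the end of slot $t$. Any interval of positive stamps of length $\tau$ contains at least $C\tau-M$ source packets. Looking back to the last time the entry queue was empty, we get
\[
R(t)\le M+\max_{0\le t'\le t}\ \sum_{t'<i\le t}\big(a(i)-\beta C\big).
\]
The summands have mean $-C\epsilon/2$ and lie in an interval of length $\bar a$. For $\kappa=4C\epsilon/\bar a^2$, Hoeffding's lemma gives $\E[e^{\kappa(a(i)-\beta C)}]\le1$. The maximal inequality for nonnegative supermartingales, together with Lemma~\ref{lag}, now yields
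\begin{equation}\label{tails}
\Prob\left[R(t)>M+\frac{\bar a^2u}{4C\epsilon}\right]\le e^{-u},\qquad \Prob[Y(t)>4Wu]\le6e^{-u}\qquad(u\ge0).
\end{equation}

\begin{IEEEproof}[Proof of Theorem~\ref{main}(a)]
Every packet filled by slot $t$ has stamp at most $\beta t+W$. Every identified packet that a link retains has stamp greater than $x_*(t)-\Lambda-2L$. These stamps lie in an interval of length at most $Y(t)^++3L$. All streams together have rate $C+m$. Adding the entry queue and the unidentified packets, we obtain
\begin{equation}\label{qbound}
Q(t)\le R(t)+m\Big[(C+m)\big(Y(t)^++3L\big)+M+|\mathcal N|\Big].
\end{equation}
Apply (\ref{tails}) with $u+2$ in place of $u$. Outside an event of probability $7e^{-u-2}\le e^{-u}$, the right side of (\ref{qbound}) is at most $K(1+u)/\epsilon$. By (\ref{params}), $K$ depends only on the network and $\bar a$.
\end{IEEEproof}

\subsection{Connecting the physical and virtual queue sizes}
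We now show that with more feedback, the sample-path statement of \cite{ssm} also holds on every network. This result is not used in the proof of Theorem~\ref{main}. It is a deterministic, infinite-horizon counterpart of the optimality result in \cite{hkm}. The device of preserving the ranks of all sets of nodes over a fixed field appears in \cite{wu}.

\begin{theorem}\label{pathwise}
\it Suppose that every node learns all arrival counts and all reception sets as they occur, and that $q\ge n2^{|\mathcal N|+m}$. There is a linear scheme such that, on every sample path and at the end of every slot $t$, each $Q_j(t)$ is no larger than under any other linear scheme, and each node stores at most $\max_jQ_j(t)$ packets.
\end{theorem}

\begin{IEEEproof}
Let $X_v$ be the span of the queue of node $v$, and let $V_j$ be the span of what $d_j$ has received. Let $\mathbf g_h$ be the packet sent on $h$ in the current slot. For $\mathcal P\subseteq\mathcal N$ and $\mathcal G\subseteq\mathcal H$, let $\psi_j(\mathcal P,\mathcal G)$ be the dimension of
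\[
V_j+\sum_{v\in\mathcal P}X_v+\operatorname{span}\{\mathbf g_h:h\in\mathcal G\}.
\]
Every linear scheme satisfies
\begin{equation}\label{rank}
\psi_j(\mathcal P,\mathcal G\cup\{h\})\le\min\big\{\psi_j(\mathcal P,\mathcal G)+1,\ \psi_j(\mathcal P\cup\{\tail(h)\},\mathcal G)\big\}.
\end{equation}
Our scheme chooses the packets of a slot in a fixed order. For link $h$, consider the spaces above in which $\mathcal G$ consists of earlier links. By Lemma~\ref{avoid}, we can take $\mathbf g_h\in X_{\tail(h)}$ outside each of them that does not contain $X_{\tail(h)}$. This gives equality in (\ref{rank}) for all such $\mathcal G$.

After adding its receptions to $X_v$, node $v$ selects vectors of $X_v$ one at a time. Each is taken outside the sum of $V_j$ and the span of the previous selections, for every $j$ for which that sum does not yet contain $X_v$. The process stops after $\max_j\dim((X_v+V_j)/V_j)\le\max_jQ_j(t)$ selections. The node keeps only these vectors, which changes no space $X_v+V_j$.

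Compare the numbers $\psi_j(\mathcal P,\emptyset)$ with those of any other linear scheme, and suppose that ours are at least as large at the start of a slot. In both schemes, arrivals add $a(t)$ if $s\in\mathcal P$ and nothing otherwise. Induction along the order of the links, using (\ref{rank}), extends the comparison to all $\mathcal G$. Reception replaces $\psi_j(\mathcal P,\emptyset)$ by $\psi_j(\mathcal P,\mathcal G)$, where $\mathcal G$ is the set of links heard in $\mathcal P\cup\{d_j\}$. Dropping packets leaves our numbers unchanged and cannot raise the others. The comparison therefore persists, and the case $\mathcal P=\emptyset$ is the claim about $Q_j(t)$.
\end{IEEEproof}

\section{Decoding delay}\label{delay}
\subsection{An upper bound on delivery delay}
We return to the offset algorithm. The next lemma combines the codes of the individual links.

\begin{lemma}\label{decode}
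\it Every source packet with stamp at most $T-(3m+3)L$ is a linear combination of the packets with stamp at most $T$ in the streams that are not hidden from $j$.
\end{lemma}

\begin{IEEEproof}
Let $\mathcal V(T)$ be the span of the latter packets. We prove the following statement for every real $T$.
\begin{quote}
For each link $h$, every input or output packet of $h$ with local stamp at most $T-L(1+\pi_j(h))$ lies in $\mathcal V(T)$.
\end{quote}
Packets with nonpositive local stamp are zero, so the statement holds for $T\le0$. Assume it for $T-1$, and fix $h$. By Lemma~\ref{local}(b), it suffices to show that $e[i]\in\mathcal V(T)$ whenever $e\in I_j(h)$ and
\begin{equation}\label{needed}
i/\theta_e+Lw_e(h)\le T-L(1+\pi_j(h))+\Lambda .
\end{equation}
If $e$ is not hidden from $j$, this holds because (\ref{needed}) implies $i/\theta_e\le T$. If $e$ is hidden from $j$, then by the definition of $I_j(h)$ it is assigned to an end $g\ne h$. By (\ref{needed}) and Lemma~\ref{offsets}(a), the local stamp of $e[i]$ at $g$ satisfies
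\begin{align*}
i/\theta_e+Lw_e(g)&\le T-L\big(1+\pi_j(h)+w_e(h)-w_e(g)\big)+\Lambda\\
&\le T-L(1+\pi_j(g))-\gamma L+\Lambda\\
&\le(T-1)-L(1+\pi_j(g)).
\end{align*}
The induction hypothesis at $g$ gives $e[i]\in\mathcal V(T-1)\subseteq\mathcal V(T)$. This proves the statement.

Finally, let $h$ be any link operated by $s$. A source packet with stamp at most $T-(3m+3)L$ has local stamp at most $T-(3m+1)L$ at $h$. Since $\pi_j(h)\le3m$, the statement applies to it.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{main}(b)]
We have $R(t)\le R(t-1)+\bar a$. So every message packet that arrives by slot $t$ is placed in a source packet with stamp at most
\[
\tau=\beta t+\big(R(t-1)+\bar a+M\big)/C .
\]
By the end of slot $t+\ell$, receiver $d_j$ has received all packets with stamp below $x_*(t+\ell)$ in the streams not hidden from it. Their headers give their coefficient vectors. By Lemma~\ref{decode}, if $x_*(t+\ell)>\tau+(3m+3)L$, then $D_j(t)\le\ell$. Thus $D_j(t)>\ell$ implies
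\begin{equation}\label{dbound}
\beta\ell\le Y(t+\ell)+\big(R(t-1)+\bar a+M\big)/C+(3m+3)L .
\end{equation}
The right side is independent of $a(t)$. By (\ref{tails}) and (\ref{params}), for each fixed $\ell$ it exceeds $K'(1+u)/\epsilon$ with probability at most $e^{-u}$, where $K'$ depends only on the network and $\bar a$. Take $K\ge2K'+2$ and $\ell=\lfloor K(1+u)/\epsilon\rfloor$. Since $\beta\ge1/2$, we have $\beta\ell>K'(1+u)/\epsilon$, and (b) follows. Integrating the two tail bounds gives the bounds on the expectations.
\end{IEEEproof}

\subsection{The lower bound}
The single-link lower bound of \cite{ssm} extends to networks by treating a minimum cut as one server.

\begin{theorem}\label{lower}
\it Let $\rho<1$. Let $S$ be a minimum cut, let $d_j\notin S$, and put $\sigma^2=\operatorname{Var}a(1)+\operatorname{Var}N_S(1)$. Consider any linear scheme, with any amount of feedback, under which $d_j$ almost surely decodes every packet eventually. Then
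\[
\liminf_{t\to\infty}\E[Q(t)]\ge\frac{\sigma^2}{2C(1-\rho)}-\frac m2 .
\]
The same bound holds for $\liminf_{T\to\infty}\E[\Sigma_T]/T$, where $\Sigma_T$ is the sum of the decoding delays at $d_j$ of the packets that arrive by slot $T$.
\end{theorem}

The last quantity is $\lambda$ times the mean delay per packet. Hence both orders in Theorem~\ref{main} are optimal among linear schemes if $N_S(1)$ is not deterministic for some minimum cut $S$.

\begin{IEEEproof}
Everything that $d_j$ receives after slot $t$ is a combination of later arrivals and of the packets queued at the end of slot $t$. Eventual decoding therefore requires $Q(t)\ge Q_j(t)$. Also, at least $Q_j(t)$ packets are undecoded at $d_j$ at the end of slot $t$, so $\Sigma_T\ge\sum_{t\le T}Q_j(t)$.

All that $d_j$ knows lies in the span of the packets that have crossed from $S$ to its complement. The dimension of this span grows by at most $N_S(t)$ in slot $t$, and never exceeds the number of arrivals. By induction, $Q_j(t)\ge\tilde Q(t)$, where $\tilde Q(0)=0$ and
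\begin{equation}\label{lindley}
\tilde Q(t)=\big(\tilde Q(t-1)+a(t)-N_S(t)\big)^+ .
\end{equation}
Appendix~\ref{cutqueue} shows that $\lim_t\E[\tilde Q(t)]\ge\sigma^2/(2C\epsilon)-m/2$.
\end{IEEEproof}

\section{Overhead}\label{overhead}
\subsection{Amount of feedback}
The offset algorithm needs one bit per slot and per link from each node that can hear the link. No node forwards feedback or reports a queue size.

\subsection{Identifying the linear combination}
We have let headers carry coefficient vectors, whose length can grow with time. They can be replaced by a number of bits that depends only on the network.

Let the coding modules make their choices by a fixed rule. The \emph{log} of a link is the sequence of outputs filled in its steps, and we give the $i$th entry the stamp $i$. At position $x$, this sequence has $\sum_e(\theta_ex_e-1)$ entries. This number lies between $x-W$ and $x+2W$, because a link has at most $B^2\le W$ outputs. To the logs of the links operated by $s$, add one bit for each source packet, bearing that packet's stamp and saying whether it is padding. By Lemma~\ref{local}(a) and induction on the stamp, the coefficient vector of a packet with stamp at most $T$ is determined by the logs, up to stamp $T+2W$, of its own link and the links upstream of it.

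Suppose that the shortest chain of streams from link $g$ to link $h$ has length $k$, where $0\le k<m$. Let the packet with stamp $\tau$ in an output $e$ of $h$ carry the entries of $g$'s log with stamps in
\[
\big(\tau-1/\theta_e-3(k+1)L,\ \ \tau-3(k+1)L\big].
\]
The number of these entries is bounded independently of $\rho$. The header includes them for every open output, since the stream is drawn after transmission.

A ready link has these entries. For $k=0$, this follows from $x_h\ge\tau-W$. For $k\ge1$, the link has obtained the last stream of the chain up to a packet with stamp greater than $x_h-2L-W\ge\tau-3L$, and that stream has supplied them.

A receiver thus knows all the logs it needs up to stamp $x_*(t)-3W-3mL$. It can compute the coefficient vectors of its stream packets up to stamp $x_*(t)-(3m+1)L$. Inequality (\ref{dbound}) then holds with $6m+4$ in place of $3m+3$, and Theorem~\ref{main} holds with a larger $K$.

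\section{Applications and further extensions}\label{extensions}
The reception sets of different links may be dependent within a slot. Theorem~\ref{main} therefore covers half-duplex or collision constraints that are met by a fixed i.i.d.\ randomized schedule. An unscheduled link has an empty reception set, and $C$ is the capacity under that schedule.

Lemmas~\ref{local} and \ref{decode} are deterministic. Consequently, (\ref{qbound}) and (\ref{dbound}) hold for every sequence of bounded arrivals and erasures under which all links keep advancing. To analyze the algorithm on another channel model, one only has to bound the lag and the entry queue.

Our constant $K$ can be very large, because it grows with $B$, $1/\gamma$ and $1/\eta$. We have not determined the best dependence on the network. We have also not treated unknown erasure probabilities or lost acknowledgments.

\section{Conclusions}\label{conclusions}
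On every fixed network of broadcast erasure links with known i.i.d.\ erasure statistics, perfect link-level feedback suffices to multicast a stream of bounded i.i.d.\ arrivals with queue size and in-order delay $O(1/(1-\rho))$. This is the order achieved by retransmission on a single link. The proof uses time offsets to reduce the network to separate problems at its links, and solves each of these by a code with bounded look-ahead.

\appendices
\section{Proof of Lemma~\ref{lag}}\label{driftproof}
For each output stream $e$ of each link, let $y_e(t)=\beta t-x_e$ at the end of slot $t$. Then $Y(t)=\max_ey_e(t)$. Define
\[
\Phi(y)=\max_p\Big\{\langle p,y\rangle-\frac W2\|p\|^2\Big\},
\]
where $p$ ranges over probability vectors and the norm is Euclidean. Writing $\Phi_t=\Phi(y(t))$, we have $Y(t)-W/2\le\Phi_t\le Y(t)$.

Let $p$ be the maximizer at $y=y(t)$. If $p_e>0$, optimality gives $y_e-Wp_e\ge y_{e'}-Wp_{e'}$ for all $e'$. Hence $y_e\ge Y(t)-W$, that is, $x_e\le x_*(t)+W$. By strong concavity, the objective at any probability vector $p'$ is at most $\Phi(y)-\frac W2\|p'-p\|^2$. For any vector $\Delta$, it follows that
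\begin{equation}\label{smooth}
\Phi(y+\Delta)\le\Phi(y)+\langle p,\Delta\rangle+\max_{p'}\Big\{\langle p'-p,\Delta\rangle-\frac W2\|p'-p\|^2\Big\}
\le\Phi(y)+\langle p,\Delta\rangle+\frac{\|\Delta\|^2}{2W}.
\end{equation}

Take $\Delta=y(t+1)-y(t)$. Each $\Delta_e$ equals $\beta$ or $\beta-1/\theta_e$, and $\theta_e\le1$. So $\|\Delta\|\le B$ and $|\Phi_{t+1}-\Phi_t|\le B$. If $\Phi_t\ge W$, then $Y(t)\ge W$, and Lemma~\ref{progress} shows that $\Delta_e$ has conditional mean $\beta-1=-\epsilon/2$ whenever $p_e>0$. By (\ref{smooth}),
\begin{equation}\label{drift}
\E[\Phi_{t+1}-\Phi_t\mid\text{past}]\le-\frac\epsilon2+\frac{B^2}{2W}=-\frac\epsilon4\qquad\text{if }\Phi_t\ge W .
\end{equation}

Let $\alpha=1/(4W)=\epsilon/(8B^2)$ and $f(\phi)=\cosh(\alpha(\phi-W)^+)$. The derivative $f'$ is locally Lipschitz, vanishes for $\phi\le W$, and satisfies $f'\ge\alpha(f-1)$. Also $f''\le\alpha^2f$ away from $W$. For $|\delta|\le B$ we have $f(\phi+\delta)\le e^{\alpha B}f(\phi)\le2f(\phi)$, so Taylor's formula gives
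\[
f(\phi+\delta)\le f(\phi)+f'(\phi)\delta+\alpha^2B^2f(\phi).
\]
Use (\ref{drift}) when $\Phi_t\ge W$, and $f'(\Phi_t)=0$ otherwise. Since $\epsilon/4=2\alpha B^2$, in both cases
\begin{align*}
\E[f(\Phi_{t+1})\mid\text{past}]&\le f(\Phi_t)-2\alpha^2B^2\big(f(\Phi_t)-1\big)+\alpha^2B^2f(\Phi_t)\\
&=(1-\alpha^2B^2)f(\Phi_t)+2\alpha^2B^2 .
\end{align*}
As $f(\Phi_0)=1$ and $\alpha B\le1/8$, induction gives $\E[f(\Phi_t)]\le2$ for all $t$. Finally,
\[
\E[e^{\alpha Y(t)}]\le e^{3\alpha W/2}\,\E[e^{\alpha(\Phi_t-W)}]\le2e^{3/8}\,\E[f(\Phi_t)]\le4e^{3/8}<6 .
\]

\section{The mean backlog at a cut}\label{cutqueue}
We use Kingman's second moment argument \cite{kingman}. The increments $\xi=a(t)-N_S(t)$ in (\ref{lindley}) are i.i.d.\ and bounded, with mean $-C\epsilon$ and variance $\sigma^2$. So $\tilde Q(t)$ increases in distribution to a stationary variable $\tilde Q$ with an exponential tail, and the means converge.

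In steady state, write the recursion as $\tilde Q'-\zeta=\tilde Q+\xi$, where $\xi$ is independent of $\tilde Q$ and $\zeta$ is the unused service. Then $0\le\zeta\le m$ and $\zeta\tilde Q'=0$. Taking means gives $\E[\zeta]=C\epsilon$. Squaring and taking means gives
\[
2C\epsilon\,\E[\tilde Q]=\E[\xi^2]-\E[\zeta^2]\ge\sigma^2-mC\epsilon ,
\]
which is the required bound.

\end{document}
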